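\documentclass[pre,amsmath,amssymb]{revtex4}

\begin{document}

\title{A short proof of impulse-induced synchrony for monotonic phase maps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  The stability of the synchronized state of uncoupled oscillators
  receiving common random impulses is studied within the random phase
  map description, for increasing phase maps. The phase shift between
  impulses is assumed to have a bounded density with a lower bound
  $p>0$, which is true of Poissonian impulses at every rate. By summing
  one geometric series, it is shown that the Lyapunov exponent satisfies
  $\lambda\le p^2\lambda_\infty\le0$, where $\lambda_\infty$ is its value
  for a uniform phase distribution. It vanishes only if almost every
  impulse acts as a rigid rotation. This inequality contains both the
  long-interval theorem of Nakao, Arai, Nagai, Tsubo, and Kuramoto and
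  their bound for weak Poissonian impulses. Its proof uses neither
  perturbation theory nor an entropy formula.
\end{abstract}

\maketitle

\section{Introduction}

Identical oscillators that do not interact can fall into step when they
share a random input. The reliable spike timing of a neuron under a
repeated fluctuating current is a familiar instance~\cite{Mainen}. The
effect has been analyzed for weak Gaussian noise~\cite{Teramae}, for
random telegraphic forcing~\cite{Nagai}, and for random
impulses~\cite{PRK,Nakao}. In each case the criterion is local: the
synchronized state is stable when the Lyapunov exponent $\lambda$ of the
phase is negative.

Nakao, Arai, Nagai, Tsubo, and Kuramoto~\cite{Nakao} treated impulses
that act through increasing phase maps. Their result has two parts. For
infinitely long inter-impulse intervals the phase is uniformly
distributed, and $\lambda$ is negative unless the maps are trivial. For
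Poissonian impulses with a finite mean interval and small intensity
$\epsilon$, they expanded the phase distribution to second order and
obtained $\lambda\le O(\epsilon^3)$. The first part now has a one-line
proof~\cite{Arai,Hata}. The work lies in the second, where the phase
distribution is not uniform and is not known in closed form.

Finite intervals can also be approached through the general theory of
random diffeomorphisms. There, $\lambda$ is known to be negative unless
the maps share an invariant measure, by the relative entropy arguments of
Le Jan~\cite{LeJan} and Baxendale~\cite{Baxendale} and by the invariance
principle~\cite{Crauel,Malicet1}. Malicet~\cite{Malicet2} gave an
expansion of $\lambda$ for smooth maps close to Diophantine random
rotations. Thus the sign of $\lambda$ is not new, and our concern is how
simply it can be obtained.

In this paper, we reduce finite intervals directly to the uniform case.
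When the density of the phase shift between impulses is bounded above and
away from zero, $\lambda$ turns out to be a sum, with nonnegative weights,
of the uniform-phase exponents of compositions of increasing maps. The
one-line inequality then applies to each term. This gives both parts of
the result of Ref.~\cite{Nakao} at once, together with an explicit
negative bound.

The device we use, separating a uniform component from a transition
kernel, is Doeblin's, and it is standard in the regeneration theory of
Markov chains~\cite{Nummelin,Athreya}. Series for Lyapunov exponents
obtained by cutting a random product into blocks are known for
matrices~\cite{Key}; see also Ref.~\cite{Duarte} for explicit formulas
when one matrix is singular. The observation added here is that for
increasing phase maps all terms of such a series have the same sign.

Section II specifies the model. Section III states and proves the main
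inequality, and compares the proof with earlier ones. Section IV applies
it to Poissonian impulses, recovers the statements of Ref.~\cite{Nakao},
and gives an example. Section V is a summary.

\section{The random phase map}

\subsection{Model}

We start from the reduced model of Ref.~\cite{Nakao}. The phase
$\theta_n$ just before the $n$-th impulse obeys
\begin{equation}
  \theta_{n+1}=F(\theta_n,{\bf e}_n)+s_n \pmod 1,
  \qquad s_n=\omega T_n .
  \label{Eq:map}
\end{equation}
Here $\omega>0$ is the frequency, $T_n$ is the interval to the next
impulse, and ${\bf e}_n$ specifies the direction and intensity of the
impulse. The sequences $({\bf e}_n)$ and $(T_n)$ are independent of each
other, and each is independent and identically distributed. The law of
${\bf e}_n$ is arbitrary. Brackets $\langle\cdots\rangle$ denote averages
over the impulses and shifts, primes denote phase derivatives, and
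integrals without limits run over $[0,1]$.

By an \emph{increasing phase map} we mean a continuously differentiable
function $\Phi$ with
\begin{equation}
  \Phi(\theta+1)=\Phi(\theta)+1,\qquad \Phi'(\theta)>0 .
  \label{Eq:increasing}
\end{equation}
The rigid rotations $\theta\mapsto\theta+c$ are examples, and the class is
closed under composition. Throughout, $F$ is jointly measurable and each
$F(\cdot,{\bf e})$ is an increasing phase map.

\subsection{Stationary phase distribution}

Let $W$ be the probability density function (PDF) of $s_n$ modulo $1$,
extended periodically. A PDF $\rho$ of the phase is stationary when it
solves the Frobenius-Perron equation
\begin{equation}
  \rho(\theta)=\int d\psi\,\rho(\psi)\,
  \big\langle W(\theta-F(\psi,{\bf e}))\big\rangle .
  \label{Eq:FP}
\end{equation}
Since $\rho(\theta)$ is an average of values of $W$, any constant upper or
lower bound on $W$ holds also for $\rho$. The limit of long intervals
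considered in Ref.~\cite{Nakao} is the case $W\equiv1$, in which
$\rho\equiv1$.

\section{Stability against phase disturbances}

\subsection{Lyapunov exponent}

Each impulse multiplies an infinitesimal phase difference by $F'$. The
Lyapunov exponent per impulse, and its value for a uniform phase, are
\begin{equation}
  \lambda=\int d\theta\,\rho(\theta)\langle\log F'(\theta,{\bf e})\rangle,
  \qquad
  \lambda_\infty=\int d\theta\,\langle\log F'(\theta,{\bf e})\rangle .
  \label{Eq:lyap}
\end{equation}
Because $\log F'\le F'$ and $\int d\theta\,F'=1$, the positive part of
$\log F'$ has average at most $C$ under any phase PDF bounded by $C$. For
bounded $W$ both exponents are therefore well defined, with the value
$-\infty$ allowed, and no moment condition on the impulses is needed.

\subsection{Uniform phase distribution}

We recall the argument of Refs.~\cite{Nakao,Arai,Hata}. For any increasing
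phase map $\Phi$, the inequality $\log x\le x-1$ gives
\begin{equation}
  \int d\theta\,\log\Phi'(\theta)
  \le\int d\theta\,[\Phi'(\theta)-1]=0,
  \label{Eq:basic}
\end{equation}
with equality exactly when $\Phi'\equiv1$. Hence $\lambda_\infty\le0$, and
$\lambda_\infty=0$ exactly when $F(\cdot,{\bf e})$ is a rigid rotation for
almost every ${\bf e}$. (Reference~\cite{Nakao} names only the identity as
the case of equality. The other rotations must be included, as noted in
Ref.~\cite{Hata}.)

\subsection{Finite inter-impulse intervals}

The main result is the following. \emph{Suppose that the phase maps are
increasing, that $W$ is bounded, and that $W\ge p$ for a constant $p>0$.
Then there is exactly one stationary PDF, and}
\begin{equation}
  \lambda\le p^2\lambda_\infty\le0 .
  \label{Eq:main}
\end{equation}
\emph{In particular, $\lambda<0$ unless $F(\cdot,{\bf e})$ is a rigid
rotation for almost every ${\bf e}$, in which case $\lambda=0$.}

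If $p=1$, then $\rho\equiv1$ and this is Eq.~(\ref{Eq:basic}). Otherwise
put $q=1-p$ and write $W=p+qV$, so that $V$ is a bounded PDF. Consider the
model (\ref{Eq:map}) with shifts drawn from $V$ instead of $W$. Let
$\Phi_n$ be its $n$-step map, and let $K$ be its Frobenius-Perron
operator, that is, the right-hand side of Eq.~(\ref{Eq:FP}) with $V$ in
place of $W$.

Equation~(\ref{Eq:FP}) now reads $\rho=p+qK\rho$. Since $K$ takes PDFs to
PDFs and $q<1$, iteration gives its unique solution among PDFs,
\begin{equation}
  \rho=p\sum_{m=0}^\infty q^m K^m1 .
  \label{Eq:rho}
\end{equation}
Here $K^m1$ is the PDF of $\Phi_m(\theta)$ modulo $1$ for uniformly
distributed $\theta$, and the next impulse is independent of this phase.
The chain rule therefore gives
\begin{equation}
  L_n:=\Big\langle\int d\theta\,\log\Phi_n'(\theta)\Big\rangle
  =\sum_{m=0}^{n-1}a_m,
  \qquad
  a_m:=\int d\theta\,(K^m1)(\theta)\,\langle\log F'(\theta,{\bf e})\rangle .
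  \label{Eq:chain}
\end{equation}
Insert Eq.~(\ref{Eq:rho}) into Eq.~(\ref{Eq:lyap}) and use
$q^m=p\sum_{n>m}q^{n-1}$:
\begin{equation}
  \lambda=p\sum_{m=0}^\infty q^m a_m
  =p^2\sum_{n=1}^\infty q^{n-1}L_n .
  \label{Eq:series}
\end{equation}
The interchanges are allowed by Tonelli's theorem, because
$K^m1\le\sup V$ bounds the positive part in every $a_m$ by $\sup V$. Each
$\Phi_n$ is an increasing phase map, so every $L_n\le0$ by
Eq.~(\ref{Eq:basic}). Keeping only the first term, in which
$L_1=\lambda_\infty$, proves Eq.~(\ref{Eq:main}). The last assertion
follows from the case of equality in Sec.~III~B, and the proof is
complete.

\subsection{Some comments on the argument}

Equation~(\ref{Eq:series}) has a direct meaning. With probability $p$, the
shift after an impulse is uniform and erases the memory of the phase.
Between two such events the oscillator undergoes one increasing phase map,
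starting from an exactly uniform phase, so its mean logarithmic stretching
cannot be positive. Runs of $n$ impulses occur with frequency
$p^2q^{n-1}$, and Eq.~(\ref{Eq:main}) counts only the runs of length one.

The proof replaces the inversion of the phase map, the second-order
expansion of $\rho$, and the Fourier solution of the resulting equations
in Ref.~\cite{Nakao}. The shortest alternative we know is the entropy
argument~\cite{LeJan,Baxendale}, specialized to this model. There one
first obtains a stationary PDF with $\log\rho$ integrable. One then
rewrites $\lambda$ as the mean of $\log[F'\rho(F+s)/\rho]$ and applies
Jensen's inequality with a change of variables. Finally, to get strict
negativity, one shows that the functional equation $F'\rho(F+s)=\rho$
forces $F$ to be a rotation. In the proof above, the series that
constructs $\rho$ also gives the sign. No property of $\log\rho$ and no
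functional equation is needed, and strict negativity comes with a bound
computable from $F$ and $p$ alone. The entropy method, for its part,
applies to more general noise.

The lower bound on $W$ is not needed for the weaker conclusion
$\lambda\le0$. Suppose only that $W\le M$, let $\rho$ be any stationary
PDF, and let $\Psi_n$ be the $n$-step map of Eq.~(\ref{Eq:map}). Since
$\rho\le M$, stationarity and the chain rule give
\begin{equation}
  n\lambda=\Big\langle\int d\theta\,\rho\log\Psi_n'\Big\rangle
  \le M\Big\langle\int d\theta\,\Psi_n'\Big\rangle=M
\end{equation}
for every $n$, whence $\lambda\le0$.

\section{Poissonian impulses}

\subsection{Arbitrary mean interval}

For Poissonian impulses with mean interval $\tau$, the shift $\omega T$ is
exponentially distributed with rate $A=1/(\omega\tau)$. Reducing it modulo
$1$ gives
\begin{equation}
  W(s)=\frac{Ae^{-As}}{1-e^{-A}}\quad(0\le s<1),
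  \qquad
  p\le W\le p+A,\qquad p=\frac{A}{e^A-1} .
\end{equation}
Therefore, \emph{for increasing phase maps and every $\tau>0$,}
\begin{equation}
  \lambda\le\left(\frac{A}{e^A-1}\right)^2\lambda_\infty .
  \label{Eq:poisson}
\end{equation}
As $\tau\to\infty$, both $p$ and $p+A$ tend to $1$. Applying
$p\le\rho\le p+A$ to the positive and negative parts of $\log F'$ shows
that $\lambda\to\lambda_\infty$. This recovers the long-interval result of
Ref.~\cite{Nakao}, and shows that Eq.~(\ref{Eq:poisson}) is sharp in that
limit.

\subsection{Weak impulses}

Fix $\tau$ and let $F=\theta+\epsilon G(\theta,{\bf e})$, with $G$
periodic and $G'$ uniformly bounded. The maps are increasing for small
$\epsilon$. Expanding the logarithm in $\lambda_\infty$ and using
$\int d\theta\,G'=0$, we obtain from Eq.~(\ref{Eq:poisson})
\begin{equation}
  \lambda\le-\frac{p^2\epsilon^2}{2}\int d\theta\,\langle (G')^2\rangle
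  +O(\epsilon^3).
  \label{Eq:weak}
\end{equation}
If the integral vanishes, then $\lambda=0$. Otherwise the right-hand side
is negative and of order $\epsilon^2$. Thus Eq.~(\ref{Eq:weak}) implies
the bound $\lambda\le O(\epsilon^3)$ of Ref.~\cite{Nakao}, and also
settles the sign, which that bound leaves open.

Reference~\cite{Nakao} phrases its bound as an expansion of the auxiliary
quantity $B=\epsilon\int d\theta\,\rho\,g'\ge\lambda$, where
$g=\langle G\rangle$. We have no need of $B$, but for completeness we
check that its expansion also follows without computing $\rho$. Assume
that $G$ is smooth, and that $G$ and each of its phase derivatives are
bounded uniformly in ${\bf e}$. Write $[u]=\int d\theta\,\rho\,u$. For
smooth periodic $u$ we have
$u(\phi)=\int_0^\infty ds\,Ae^{-As}(u-u'/A)(\phi+s)$. Setting
$\phi=F(\theta,{\bf e})$, averaging, and using stationarity gives
\begin{equation}
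  [u']=-A\big[\langle u(F)\rangle-u\big]
  =-A\epsilon\,[gu']-\frac{A\epsilon^2}{2}\big[\langle G^2\rangle u''\big]
  +O(\epsilon^3).
  \label{Eq:balance}
\end{equation}
A smooth periodic $v$ is its mean plus the derivative of a periodic
function, so $[v]=\int d\theta\,v+O(\epsilon)$. In particular
$[g^2g']=O(\epsilon)$, and then $u=g^2/2$ in Eq.~(\ref{Eq:balance}) gives
$[gg']=O(\epsilon^2)$. Finally, $u=g$ and an integration by parts give
\begin{equation}
  B=-\frac{A\epsilon^3}{2}\int d\theta\,\langle G^2\rangle g''+O(\epsilon^4)
  =A\epsilon^3\int d\theta\,\langle GG'\rangle\langle G'\rangle+O(\epsilon^4),
\end{equation}
which is the expansion found in Ref.~\cite{Nakao}.

\subsection{Example: Stuart-Landau oscillator}

Consider $\dot C=(1+ic_0)C-(1+ic_2)|C|^2C$ with $c_0>c_2$, subject to real
kicks $C\to C+\sigma$. The phase defined by $2\pi\theta=\arg C-c_2\log|C|$
advances at the constant rate $\omega=(c_0-c_2)/2\pi$. Evaluating it at
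the kicked point $e^{ix}+\sigma$, where $x=2\pi\theta$, and
differentiating, we find
\begin{equation}
  F'(\theta,\sigma)=
  \frac{1+\sigma\cos x+c_2\sigma\sin x}{1+2\sigma\cos x+\sigma^2}.
\end{equation}
The map is increasing when $b=|\sigma|\sqrt{1+c_2^2}<1$. The logarithm of
the denominator then has mean zero, and the standard integral of
$\log(1+b\cos x)$ gives
\begin{equation}
  \lambda_\infty=\log\frac{1+\sqrt{1-b^2}}{2}.
\end{equation}
For the values $c_0=2$, $c_2=-1$, $\tau=2$, and $\sigma=0.1$ simulated in
Ref.~\cite{Nakao}, we have $A=\pi/3$, $p^2\simeq0.3205$, and
$\lambda_\infty\simeq-5.04\times10^{-3}$. The exponent of the phase map
thus satisfies $\lambda<-1.6\times10^{-3}$.

\section{Summary}

For increasing phase maps, and a bounded shift density with lower bound
$p>0$, we expressed the Lyapunov exponent as a series of non-positive
terms whose first term is $p^2\lambda_\infty$. The long-interval theorem
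and the weak-impulse bound of Ref.~\cite{Nakao} both follow. For
Poissonian impulses the exponent is negative at every rate, provided that
the maps are increasing and are not almost surely rigid rotations.

As in Ref.~\cite{Nakao}, these statements concern the linear stability of
the reduced phase model. Their application to a full oscillator presumes
that its orbit relaxes to the limit cycle between impulses. Monotonicity
is essential to Eq.~(\ref{Eq:basic}), and stronger impulses that fold the
phase map can desynchronize the oscillators~\cite{Nakao,Arai}.

\begin{thebibliography}{99}

\bibitem{Mainen} Z. F. Mainen and T. J. Sejnowski, Science {\bf 268}, 1503
  (1995).

\bibitem{Teramae} J. Teramae and D. Tanaka, Phys. Rev. Lett. {\bf 93},
  204103 (2004).

\bibitem{Nagai} K. Nagai, H. Nakao, and Y. Tsubo, Phys. Rev. E {\bf 71},
  036217 (2005).

\bibitem{PRK} A. Pikovsky, M. Rosenblum, and J. Kurths, {\it
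    Synchronization} (Cambridge University Press, Cambridge, 2001),
  Chap.~15.

\bibitem{Nakao} H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto,
  {\it Synchrony of limit-cycle oscillators induced by random external
    impulses}, Phys. Rev. E {\bf 72}, 026220 (2005); arXiv:nlin/0505029.

\bibitem{Arai} K. Arai and H. Nakao, Phys. Rev. E {\bf 77}, 036218 (2008);
  arXiv:0802.3758.

\bibitem{Hata} S. Hata, K. Arai, R. F. Gal\'an, and H. Nakao, Phys. Rev. E
  {\bf 84}, 016229 (2011); arXiv:1106.3425.

\bibitem{LeJan} Y. Le Jan, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf
    23}, 111 (1987).

\bibitem{Baxendale} P. H. Baxendale, Probab. Theory Relat. Fields {\bf 81},
  521 (1989).

\bibitem{Crauel} H. Crauel, J. Dynam. Differential Equations {\bf 2}, 245
  (1990).

\bibitem{Malicet1} D. Malicet, Commun. Math. Phys. {\bf 356}, 1083 (2017);
  arXiv:1412.8618.

\bibitem{Malicet2} D. Malicet, {\it Lyapunov exponent of random dynamical
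    systems on the circle}, arXiv:2006.15397.

\bibitem{Nummelin} E. Nummelin, Z. Wahrsch. Verw. Gebiete {\bf 43}, 309
  (1978).

\bibitem{Athreya} K. B. Athreya and P. Ney, Trans. Amer. Math. Soc. {\bf
    245}, 493 (1978).

\bibitem{Key} E. Key, Probab. Theory Relat. Fields {\bf 75}, 97 (1987).

\bibitem{Duarte} P. Duarte, M. Dur\~aes, T. Graxinha, and S. Klein,
  J. Spectr. Theory {\bf 16}, 1197 (2026).

\end{thebibliography}

\end{document}
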